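\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\thesection}{\Roman{section}}

\title{On the First Day of Feasibility of Portfolio Optimization\\ under Expected Shortfall}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A portfolio of $N$ assets with unrestricted short positions can be optimized under an empirical coherent risk measure only when the time series is long enough. No such measure becomes feasible before maximal loss does. We ask how many more days the \emph{same} series needs under expected shortfall at level $\beta$. For i.i.d.\ centred Gaussian returns and $N\to\infty$, we prove that the event ``no more days'' has a sharp threshold at $1-\beta=(4\pi\log N)^{-1/2}$, and we find the limit law of the delay in the critical window. Among all permutation-invariant coherent measures, the borderline for zero delay is, up to an arbitrarily small margin, one spectral measure built from the Gaussian isoperimetric profile. For multivariate Student returns the threshold in $1-\beta$ is of order $1/\log N$. The proofs use a cavity formula that holds for all observations simultaneously.
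\end{abstract}

\section{Introduction}\label{sec:intro}

When a risk measure is estimated from $T$ past returns of $N$ assets, some position of zero cost may appear to have negative risk. The optimizer then buys an unlimited amount of it, and the problem is called infeasible. Kondor, Pafka and Nagy~\cite{KPN} observed this for expected shortfall (ES), and it affects every coherent risk measure~\cite{Artzner,KVH}. The measure that needs the fewest data is maximal loss, which is ES at confidence level $\beta=1$. Its probability of being feasible is given by Wendel's formula~\cite{Wendel,PKE}, and rises from 0 to 1 around $T=2N$.

Ciliberti, Kondor and M\'ezard~\cite{CKM} computed the critical ratio $t^*(\beta)$ of $T$ to $N$ by the replica method; see also~\cite{CKP}. Their curve is extremely flat at its endpoint:
\begin{equation}\label{eq:flat}
\frac1{t^*}=\frac12-O\Big((1-\beta)^3e^{-1/(4\pi(1-\beta)^2)}\Big).
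\end{equation}
Rigorous theory has since located transitions of this kind to within $O(\sqrt N)$~\cite{ALMT}, and has shown that their profile is Gaussian under general conditions~\cite{GNP}. The time at which a random convex hull absorbs a point, which is the geometric form of the case $\beta=1$, has also been studied well beyond Wendel's setting~\cite{HLO,Kabluchko}.

These results describe one transition at a time. Here we compare two transitions on one time series. Let $T_\beta$ be the first day on which ES at level $\beta$ is feasible. \emph{How large is the delay $T_\beta-T_1$, and when is it zero?} The day $T_1$ itself fluctuates by an amount of order $\sqrt N$, and the laws of $T_1$ and $T_\beta$ do not determine the law of their difference. We are not aware of earlier work on this question.

For i.i.d.\ centred Gaussian returns, $N\to\infty$ and $\beta$ bounded away from zero, we show that the delay is governed by $\Lambda_N=N(t^*-2)/2$. If $\Lambda_N\to\infty$, the delay is $(2+o(1))\Lambda_N$ in probability, even when this is far smaller than $\sqrt N$. If $\Lambda_N\to\Lambda<\infty$, it has an explicit discrete limit law, and
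\[
\PP(T_\beta=T_1)\longrightarrow \E(Z^2-\Lambda)_+,\qquad Z\text{ standard normal}.
\]
Thus the correction in \eqref{eq:flat} can be seen in a single sample, down to one day. In geometric terms, the origin enters the convex hull of the data at a zonoid depth asymptotic to $(4\pi\log N)^{-1/2}$, and we obtain the fluctuations of this depth.

For the same returns we also determine, up to an arbitrarily small margin, which permutation-invariant coherent measures have zero delay. For example, the spectral measure with distortion $\min(1,2\sqrt u)$ averages over the worst quarter of the days. With probability tending to one it becomes feasible on day $T_1$ itself, whereas ES at any fixed level below 1 is late by order $N$ days.

Our method is a rigorous cavity argument. Its heuristic form for the perceptron is due to M\'ezard~\cite{Mezard}, and the truncated Gaussian law of the bulk of the dual weights appears in Opper~\cite{Opper}. Rigorous leave-one-out expansions were developed for smooth, strongly convex problems by El Karoui~\cite{ElKaroui}; see~\cite{GCC,Bellec,ZLTL} for recent work with nonsmooth losses or penalties. Our cost is piecewise linear and has no penalty. Moreover, we need the expansion at a random time and for the most extreme observation, so an estimate for a typical observation is not enough. We obtain it by combining Gordon's inequality~\cite{Gordon}, used to locate optimizers as in~\cite{Stojnic,TOH}, with the Gaussian rotation of Maurey and Pisier~\cite{Pisier}.

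Section~\ref{sec:opt} sets up the problem and Section~\ref{sec:cavity} proves the cavity formula. The main results are stated and proved in Section~\ref{sec:delay}, and discussed in Section~\ref{sec:concl}. The Appendix contains the macroscopic estimates.

\section{The optimization problem}\label{sec:opt}

We write $Z,Z_1,Z_2,\dots$ for independent standard normal variables, with density $\varphi$, distribution function $\Phi$ and tail $\bar\Phi=1-\Phi$. We put $[T]=\{1,\dots,T\}$, $z_\pm=\max(\pm z,0)$ and
\[
m=\E Z_+=\frac1{\sqrt{2\pi}},\qquad \Psi(u)=\E(Z+u)_+,\qquad V(z)=\E(Z-z)_+^2 .
\]
An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(N^{-A})$ for every $A$, uniformly in the parameters involved. Polynomially many such events may be intersected, which we do without comment. Throughout, $N$ is large and $c,C$ are positive constants.

The daily return vectors are independent centred Gaussians with a common nonsingular covariance. Every portfolio is a fixed portfolio plus a position of zero cost. These positions form a space of dimension $d=N-1$. We choose coordinates in it so that the loss of $w\in\R^d$ on day $\tau$ is $w\cdot x_\tau$, where the $x_\tau$ are independent standard Gaussian vectors. Let $X$ be the matrix with rows $x_1,\dots,x_T$.

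A coherent risk measure of a loss vector $y\in\R^T$ has the form $\rho(y)=\max_{p\in P}p\cdot y$, where the \emph{envelope} $P$ is a closed convex set of probability vectors~\cite{Artzner}. We call the problem \emph{feasible} if the risk is bounded below over all portfolios. By sublinearity, this means that $\rho(Xw)\ge0$ for all $w$. By separation, it is equivalent to $P$ containing a \emph{state-price vector}, that is, a probability vector $p$ with
\[
\sum_{\tau\le T}p_\tau x_\tau=0 .
\]

For maximal loss, $P$ is the whole simplex. Its first feasible day $T_1$ is therefore the first $T$ with $0\in\mathrm{conv}(x_1,\dots,x_T)$, and no coherent measure is feasible earlier. Wendel's formula~\cite{Wendel},
$\PP(T_1>T)=2^{1-T}\sum_{i<d}\binom{T-1}{i}$, gives $T_1=2N+O_\PP(\sqrt N)$.

For $\alpha=1-\beta\in(0,1)$, the envelope of ES is defined by $p_\tau\le1/(\alpha T)$. Equivalently~\cite{RU},
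\begin{equation}\label{eq:RU}
\ES_\alpha(y)=\min_v\Big[v+\frac1{\alpha T}\sum_{\tau\le T}(y_\tau-v)_+\Big].
\end{equation}
Let $T_\beta$ be its first feasible day. Then $T_\beta=T_1$ exactly when $1-\beta\le\alpha_c$, where
\begin{equation}\label{eq:depth}
\alpha_c=\max\Big\{\frac1{T_1\max_\tau p_\tau}:\ p\text{ a state-price vector on day }T_1\Big\}.
\end{equation}
This is the zonoid depth~\cite{KM} of the origin on the day it is absorbed.

The phase boundary of~\cite{CKM} is given by
\begin{equation}\label{eq:ab}
\Psi(a-b)=\alpha a,\qquad \Psi(a)=\alpha(a+b),\qquad \frac1{t^*}=\Phi(a)-\Phi(a-b),
\end{equation}
with $a,b>0$; the order parameters of that paper are $v=-a/b$ and $q_0=b^{-2}$. Put $\Lambda_N=N(t^*-2)/2$. We check in the Appendix that \eqref{eq:ab} has a solution, that $t^*>2$, and that $t^*\to2$ only if $\alpha\to0$. In that limit
\begin{equation}\label{eq:Lambda}
\Lambda_N\sim2N\,V(m/\alpha)\sim8\pi N\alpha^3e^{-1/(4\pi\alpha^2)} .
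\end{equation}
The Appendix also proves the following coarse estimate, of a standard type. It shows in particular that $t^*$ does not depend on the solution chosen.

\begin{lemma}\label{lem:coarse}
Fix $\beta_0>0$ and let $\beta_0\le\beta<1$. W.o.p., ES at level $\beta$ is infeasible for all $T\le t^*N-N^{0.65}$ and feasible for all $T\ge t^*N+N^{0.65}$.
\end{lemma}

\section{The cavity approach}\label{sec:cavity}

We use the parameter $\gamma=1/\alpha$ and restrict it in this section to $[\gamma_-,\gamma_+]$, where
\[
V(m\gamma_-)=N^{-0.34},\qquad \gamma_+=\log N .
\]
Thus $\gamma_-$ is of order $\sqrt{\log N}$. For a finite set $I$ of days define
\[
F_I^\gamma(w,v)=\sum_{\tau\in I}\big[v+\gamma(w\cdot x_\tau-v)_+\big],\qquad
F_I^\gamma(w)=\min_vF_I^\gamma(w,v),\qquad
E_I^\gamma=\min_{|w|=1}F_I^\gamma(w).
\]
Let $w_I^\gamma$ be a minimizer that depends only on the data in $I$, and let $\bar x_I$ be the mean of these data. We call $S_I^\gamma=2mE_I^\gamma$ the \emph{slack}. By \eqref{eq:RU}, ES is feasible on $I$ exactly when $S_I^\gamma\ge0$. Both $F_I^\gamma$ and $S_I^\gamma$ are nondecreasing in $\gamma$. We omit $\gamma$ when it is fixed.

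A deterministic set $I$ is \emph{critical} if $||I|-2N|\le2N^{2/3}$. For such a set put
\[
\cN_I=\{w:\ |w|=1,\ F_I^{\gamma_-}(w)\le N^{3/4}\}.
\]
We use three error scales, which we have not tried to optimize:
\[
\eps=N^{-1/17},\qquad\delta=N^{-1/18},\qquad\omega=N^{-1/40}.
\]
For a probability vector $p$, let $L_p(k)$ be the sum of its $k$ largest entries. Finally put
\begin{equation}\label{eq:psi}
\psi_*(u)=\frac1m\int_0^u\big(\Phi^{-1}(1-s)\big)_+ds=
\begin{cases}\exp\big(-\tfrac12\Phi^{-1}(u)^2\big),&u\le1/2,\\ 1,&u\ge1/2.\end{cases}
\end{equation}
On $[0,1/2]$ this is the Gaussian isoperimetric profile $\varphi\circ\Phi^{-1}$, divided by its maximum.

The macroscopic input is the next lemma, proved in the Appendix.

\begin{lemma}\label{lem:rigid}
Let $I$ be critical and $T=|I|$. W.o.p.\ the following hold for all $\gamma\in[\gamma_-,\gamma_+]$.
\begin{itemize}
\item[(a)] $E_I^\gamma\le N^{0.7}$.
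\item[(b)] If $w\in\cN_I$, then $|w\cdot\bar x_I+m|\le\eps$. The slope of $v\mapsto F_I^\gamma(w,v)$ is at least $N/2$ for $v>\eps$ and at most $-N/2$ for $v<-\eps$.
\item[(c)] $\cN_I$ has diameter at most $\eps$.
\item[(d)] Uniformly over the state-price vectors $p$ of $I$, if there are any, $T|p|^2=\pi+o(1)$ and $\max_k|L_p(k)-\psi_*(k/T)|=o(1)$.
\end{itemize}
\end{lemma}

We record two consequences. First, if $w\in\cN_I$ and $k$ is a $\gamma$-Lipschitz function, then
\begin{equation}\label{eq:elim}
\Big|\min_v\big[F_I(w,v)+k(v)\big]-F_I(w)-k(0)\Big|\le\gamma\eps ,
\end{equation}
because by (b) both minima over $v$ are attained in $[-\eps,\eps]$.

Second, let $J\subset I$ be critical. The optimal pair $(w,v)$ for $I$ has $|v|\le\eps$, so $F_J^\gamma(w,v)\le E_I^\gamma+|I\setminus J|\eps\le N^{3/4}$. Hence, w.o.p.,
\begin{equation}\label{eq:nest}
w_I^\gamma\in\cN_J,\qquad\text{and}\qquad
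|(w_I^\gamma-w_J^{\gamma'})\cdot x_\tau|\le\eps\log N
\end{equation}
for any given $\gamma'\in[\gamma_-,\gamma_+]$ and $\tau\notin I$. The second assertion uses (c) and the independence of $x_\tau$ from both minimizers.

\subsection*{The response to a linear force}

The next lemma says that if a small rotation hardly changes the gradient of a function, then the function is nearly linear along much smaller rotations. It requires no second derivative.

\begin{lemma}\label{lem:rot}
Let $f:\R^d\to\R$ be $1$-Lipschitz, let $g,x$ be independent standard Gaussian vectors, and put $g_\theta=g\cos\theta+x\sin\theta$. For $q\ge2$, $\theta_0>0$ and $0<s<\pi/2$,
\[
\Big\|\sup_{|\theta|\le\theta_0}\big|f(g_\theta)-f(g)-\theta\,\nabla f(g)\cdot x\big|\Big\|_q
\le2\theta_0\sqrt q\,\Big(\pi D+\frac{\theta_0}{\sin s}\Big),
\]
where $D=\big\||\nabla f(g_s)-\nabla f(g)|\big\|_q$.
\end{lemma}

\begin{proof}
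Put $J(\theta)=f(g_\theta)$ and $u(\theta)=\nabla f(g_\theta)\cdot\dot g_\theta$. Almost surely $J$ is Lipschitz and $J'=u$ almost everywhere. The pair $(g_\theta,\dot g_\theta)$ has the law of $(g,x)$, so $\|u(\theta)\|_q\le\sqrt q$. The symmetric difference quotient
\[
A(\theta)=\frac{J(\theta+s)-J(\theta-s)}{2\sin s}
\]
therefore satisfies $\|A(\theta)-A(0)\|_q\le|\theta|\sqrt q/\sin s$.

For fixed $g$, the quantity $H=A(0)-u(0)$ is an \emph{odd} function of $x$, so it has mean zero. Its gradient in $x$ is $\frac12[\nabla f(g_s)+\nabla f(g_{-s})]-\nabla f(g)$. The Maurey--Pisier inequality~\cite{Pisier} states that
$\|H-\E H\|_q\le\frac\pi2\sqrt q\,\||\nabla H|\|_q$ for a Lipschitz function of a standard Gaussian vector. Hence $\|A(0)-u(0)\|_q\le\frac\pi2\sqrt q\,D$. By rotation invariance the same bound holds for $A(\theta)-u(\theta)$. Thus
\[
\|u(\theta)-u(0)\|_q\le\sqrt q\,(\pi D+|\theta|/\sin s),
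\]
and we integrate over $[-\theta_0,\theta_0]$.
\end{proof}

We apply the lemma by rotating a new observation into the sample mean. This suits a risk measure, because the mean enters its value linearly.

\begin{proposition}\label{prop:resp}
Let $I$ be critical, let $x=x_\tau$ with $\tau\notin I$, and put
\[
z=w_I\cdot x,\qquad Q(t)=\min_{|w|=1}\big[F_I(w)+t\,w\cdot x\big].
\]
W.o.p., for all $|t|\le2\log N$ the minimizers lie in $\cN_I$ and
\begin{equation}\label{eq:resp}
\big|Q(t)-E_I-tz+\tfrac12mt^2\big|\le\delta .
\end{equation}
On this event, if $0\le t\le\gamma$ and a unit vector $w$ has $F_I(w)+t\,w\cdot x\le Q(t)+\delta$, then
\begin{equation}\label{eq:field}
|w\cdot x-(z-mt)|\le4\sqrt\delta .
\end{equation}
\end{proposition}

\begin{proof}
Let $T=|I|$ and $g=\sqrt T\bar x_I$. This is a standard Gaussian vector, independent of the centred data $x_\sigma-\bar x_I$, $\sigma\in I$. We have $F_I(w)=F^\circ(w)+\sqrt T\,w\cdot g$, where $F^\circ$ is built from the centred data. Given these data, the function
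\[
f(\xi)=\min_{|w|=1}\big[T^{-1/2}F^\circ(w)+w\cdot\xi\big]
\]
is $1$-Lipschitz. Wherever it is differentiable, the minimizer is unique and equals the gradient. In particular $\sqrt Tf(g)=E_I$ and $\nabla f(g)=w_I$ almost surely.

By Lemma~\ref{lem:rigid}(a), any perturbation of $F_I$ that is $O(N^{2/3})$ on the sphere has its minimizers in $\cN_I$. Since $|g|,|x|\le2\sqrt N$ w.o.p., this applies to $Q(t)$. It also applies to $\sqrt Tf(g_\theta)$ for $|\theta|\le s:=N^{-1/3}$. By Lemma~\ref{lem:rigid}(c), $|\nabla f(g_s)-\nabla f(g)|\le\eps$ w.o.p. This difference never exceeds 2, so for each fixed $q$ its $L^q$ norm is eventually at most $2\eps$.

Apply Lemma~\ref{lem:rot} conditionally on the centred data, with $\theta_0=3\log N/\sqrt T$, and take the $L^q$ norm over these data. We obtain
\[
\Big\|\sup_{|\theta|\le\theta_0}\big|\sqrt Tf(g_\theta)-E_I-\sqrt T\theta z\big|\Big\|_q\le C\sqrt q\,\eps\log N .
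\]
As $q$ is arbitrary, Markov's inequality bounds the supremum by $\delta/2$ w.o.p.

Now take $\theta=\arcsin(t/\sqrt T)$. Then
\[
\sqrt Tf(g_\theta)=\min_{|w|=1}\big[F_I(w)+t\,w\cdot x-T(1-\cos\theta)\,w\cdot\bar x_I\big]
=Q(t)+\tfrac12mt^2+O(\eps\log^2N),
\]
because both minima are attained in $\cN_I$, where $w\cdot\bar x_I=-m+O(\eps)$. Also $\sqrt T\theta z=tz+O(\eps)$ w.o.p. This proves \eqref{eq:resp}.

For \eqref{eq:field}, use $w$ as a competitor at $t\pm\sqrt\delta$. This gives $Q(t\pm\sqrt\delta)-Q(t)\le\delta\pm\sqrt\delta\,w\cdot x$, and we insert \eqref{eq:resp}.
\end{proof}

\subsection*{The contribution of one day}

Let $T_\pm=2N\pm\lfloor N^{2/3}\rfloor$, and call $[T_-,T_+]$ the \emph{window}. The \emph{cavity field} of day $\tau$ is
\[
Y_\tau=x_\tau\cdot w^{\gamma_+}_{[T_-]\setminus\{\tau\}} .
\]
Each $Y_\tau$ is exactly standard normal. For $\tau>T_-$ it is independent of $x_1,\dots,x_{\tau-1}$.

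The fields are also nearly independent in pairs. For $\sigma\ne\tau$ and $J=[T_-]\setminus\{\sigma,\tau\}$, the variables $w_J\cdot x_\sigma$ and $w_J\cdot x_\tau$ are independent standard normals. By \eqref{eq:nest} they are w.o.p.\ within $\eps\log N$ of $Y_\sigma$ and $Y_\tau$. Let $f(y)$ be $\mathbf 1_{y>z}$ or $(y-z)_+^2$, with $0\le z\le C\sqrt{\log N}$. Then $f$ is nondecreasing and $\E f(Z)\ge N^{-C'}$, so
\[
\E f(Y_\sigma)f(Y_\tau)\le\big(\E f(Z+\eps\log N)\big)^2+O(N^{-A})\le(1+\omega)\big(\E f(Z)\big)^2 .
\]
Consequently, for $T$ in the window,
\begin{equation}\label{eq:var}
\mathrm{Var}\sum_{\tau\le T}f(Y_\tau)\le T\,\E f(Z)^2+\omega\big(T\,\E f(Z)\big)^2 .
\end{equation}

\begin{proposition}\label{prop:cav}
Let $\gamma\in[\gamma_-,\gamma_+]$ and $B=m\gamma$. W.o.p., for all $T$ in the window and all $\tau\le T$,
\begin{equation}\label{eq:step}
\big|S_{[T]}^\gamma-S^\gamma_{[T]\setminus\{\tau\}}-(Y_\tau)_+^2+(Y_\tau-B)_+^2\big|\le\omega .
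\end{equation}
If in addition $S_{[T]}^\gamma<0$, $w=w_{[T]}^\gamma$, and $v$ minimizes $F^\gamma_{[T]}(w,\cdot)$, then
\begin{equation}\label{eq:excess}
(Y_\tau-B-\omega)_+\le(w\cdot x_\tau-v)_+\le(Y_\tau-B+\omega)_+ .
\end{equation}
\end{proposition}

\begin{proof}
Use Proposition~\ref{prop:resp} with $I=[T]\setminus\{\tau\}$ and $x=x_\tau$. W.o.p.\ $|z|\le\log N$, and $|z-Y_\tau|\le\eps\log N$ by \eqref{eq:nest}.

Put $t=\min(z_+/m,\gamma)$, so that $2m(tz-\frac12mt^2)=z_+^2-(z-B)_+^2$. The vector $w=w_{[T]}$ lies in $\cN_I$ by \eqref{eq:nest}, so \eqref{eq:elim} gives
\[
E_{[T]}\ge F_I(w)+\gamma(w\cdot x)_+-\gamma\eps\ge Q(t)-\gamma\eps .
\]
For the opposite bound, let $w'$ attain $Q(t)$. The function $u\mapsto\gamma u_+-tu$ is $\gamma$-Lipschitz and vanishes at $u=z-mt$. Hence \eqref{eq:elim} and \eqref{eq:field} give
\[
E_{[T]}\le F_I(w')+\gamma(w'\cdot x)_++\gamma\eps\le Q(t)+4\gamma\sqrt\delta+\gamma\eps .
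\]
Together with \eqref{eq:resp}, these bounds prove \eqref{eq:step}.

Suppose now that $E_{[T]}<0$. By homogeneity, $(w,v)$ minimizes the convex function $F_{[T]}$ over the convex set $\{|w|\le1\}\times\R$. By the sum rule for subdifferentials, there is a multiplier $t\in[0,\gamma]$ such that $(w,v)$ also minimizes
\[
F_I(w,v)+(1-t)v+t\,w\cdot x
\]
over that set, and $t=\gamma$ if $w\cdot x>v$. Compare $(w,v)$ with a minimizer of $Q(t)$, using \eqref{eq:elim} for both. This gives $F_I(w)+t\,w\cdot x\le Q(t)+2\gamma\eps\le Q(t)+\delta$. Since $|v|\le\eps$, \eqref{eq:field} yields
\[
|w\cdot x-v-(Y_\tau-mt)|\le\omega .
\]
The lower bound in \eqref{eq:excess} follows from $t\le\gamma$. The upper bound follows because $t=\gamma$ whenever $w\cdot x>v$.
\end{proof}

\section{The first feasible day}\label{sec:delay}

Let $R$ be independent of $Z_1,Z_2,\dots$, with density $\PP(Z^2>x)$ on $x>0$. Then $\PP(R>x)=\E(Z^2-x)_+$.

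\begin{theorem}\label{thm:delay}
Let the returns be i.i.d.\ centred Gaussian with nonsingular covariance. Let $N\to\infty$ and $\beta=\beta_N\in[\beta_0,1)$, with $\beta_0>0$ fixed.
\begin{itemize}
\item[(i)] If $\Lambda_N\to\Lambda\in[0,\infty)$, then $T_\beta-T_1$ converges in law to
\[
\min\Big\{n\ge0:\ R+\sum_{j=1}^n(Z_j)_+^2\ge\Lambda\Big\}.
\]
In particular $\PP(T_\beta=T_1)\to\E(Z^2-\Lambda)_+$. With probability tending to one, ES remains feasible on every day after $T_\beta$.
\item[(ii)] If $\Lambda_N\to\infty$, then $(T_\beta-T_1)/(2\Lambda_N)\to1$ in probability.
\end{itemize}
\end{theorem}

\begin{proof}
Write $S_T^\gamma=S_{[T]}^\gamma$, and from now on $S_T=S_T^{\gamma_+}$.

\emph{Step 1: the sign of $S_T$ detects $T_1$.} Let $\gamma$ be $\gamma_+$ or $\gamma_+/2$. W.o.p.\ $Y_\tau<m\gamma-1$ for all $\tau\le T_+$. If $T$ is in the window and $S_T^\gamma<0$, then \eqref{eq:excess} gives $w\cdot x_\tau\le v$ for all $\tau\le T$. So $Tv=E_{[T]}^\gamma<0$, and $w$ separates the origin from the data. The converse is immediate. Thus w.o.p., throughout the window,
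\begin{equation}\label{eq:sign}
T<T_1\iff S_T<0\iff S_T^{\gamma_+/2}<0 .
\end{equation}
Moreover, \eqref{eq:step} becomes $|S_T-S_{T-1}-(Y_T)_+^2|\le\omega$.

\emph{Step 2: $S_{T_1}$ converges in law to $R$.} With probability tending to one, $|T_1-2N|\le N^{0.6}$. By Step 1 and the law of large numbers, we may then also assume $S_{T_-}\le-N^{2/3}/4$. Put $K=N^{1/200}$, and let $\sigma$ be the first $T\ge T_-$ with $S_T\ge-K$, capped at $T_+$. The increments of $S$ are w.o.p.\ at most $\log^2N$, so $-K\le S_\sigma\le-K/2$ with probability tending to one.

Since $\sigma$ is a stopping time,
\[
\tilde S_n=S_\sigma+\sum_{j=1}^n(Y_{\sigma+j})_+^2
\]
is a random walk whose steps are independent of its starting point. With probability tending to one it reaches $[0,\infty)$ within $N^{1/100}$ steps. For that many steps, $|S_{\sigma+n}-\tilde S_n|\le N^{1/100}\omega\to0$.

By the renewal theorem~\cite[Ch.~XI]{Feller}, the undershoot and the overshoot of $\tilde S$ at zero each converge to the law with density $\PP(Z_+^2>x)/\E Z_+^2=\PP(Z^2>x)$. This law has no atom at zero. So, with probability tending to one, $S$ and $\tilde S$ cross zero at the same step, and the claim follows.

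\emph{Step 3: the gap between the two slacks.} Assume $c\le\Lambda_N\le N^{0.66}$, and put $\gamma=1/(1-\beta)$ and $B=m\gamma$. By \eqref{eq:Lambda}, $\gamma_-\le\gamma\le C\sqrt{\log N}$.

Let $T<T_1$ be in the window, so that $S_T^{\gamma'}<0$ for all $\gamma'\le\gamma_+$. The function $\gamma'\mapsto E_{[T]}^{\gamma'}$ is a minimum of affine functions, hence concave. The sum $\sum_\tau(w\cdot x_\tau-v)_+$, evaluated at an optimal pair, is a supergradient. Apply \eqref{eq:excess} on a grid of $[\gamma,\gamma_+]$ with mesh between $\omega/2$ and $\omega$, and use concavity between grid points. For almost every $\gamma'$ in this interval,
\[
\sum_{\tau\le T}(Y_\tau-m\gamma'-2\omega)_+\le\frac{d}{d\gamma'}E_{[T]}^{\gamma'}\le\sum_{\tau\le T}(Y_\tau-m\gamma'+2\omega)_+ .
\]
Both sums vanish at $\gamma'=\gamma_+$. Multiplying by $2m$ and integrating, we obtain, w.o.p.\ for all such $T$,
\begin{equation}\label{eq:gap}
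\sum_{\tau\le T_-}(Y_\tau-B-2\omega)_+^2\le S_T-S_T^\gamma\le\sum_{\tau\le T_+}(Y_\tau-B+2\omega)_+^2 .
\end{equation}
Each of the two sums has mean $(1+o(1))2NV(B)\sim\Lambda_N$. Since $\E(Z-B)_+^4=O(V(B)/B^2)$, \eqref{eq:var} bounds their variances by $O(\Lambda_N/B^2+\omega\Lambda_N^2)=o(\Lambda_N^2)$. Therefore
\[
S_{T_1-1}-S_{T_1-1}^\gamma=\Lambda_N+o_\PP(\Lambda_N).
\]

\emph{Step 4: closing the gap.} Keep the assumption of Step 3. The sum of $(Y_\tau-B)_+^2$ over the window has mean $O(N^{-1/3}\Lambda_N)$. So \eqref{eq:step} gives, uniformly in $0\le n\le T_+-T_1$,
\begin{equation}\label{eq:walk}
S_{T_1+n}^\gamma=S_{T_1}-\Lambda_N+W_n+o_\PP(\Lambda_N)+O((n+1)\omega),\qquad
W_n=\sum_{j=1}^n(Y_{T_1+j})_+^2 .
\end{equation}
The time $\max(T_1,T_-)$ is a stopping time, and equals $T_1$ with probability tending to one. We may therefore treat $W$ as a random walk with steps $Z_+^2$, independent of $S_{T_1}$.

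Suppose $\Lambda_N\to\Lambda\in(0,\infty)$. For fixed $n_0$, the vector $(S_{T_1+n}^\gamma)_{n\le n_0}$ converges in law to $(R-\Lambda+W_n)_{n\le n_0}$. The limit is nondecreasing in $n$ and its coordinates have no atoms. Since $T_\beta\ge T_1$, this gives the limit law in (i), and excludes a loss of feasibility up to day $T_1+n_0$. For large $n_0$, with probability close to one, $W_n\ge n/4$ for all $n>n_0$. Then \eqref{eq:walk} keeps the problem feasible until $T_+$, and Lemma~\ref{lem:coarse} does so afterwards.

The case $\Lambda=0$ follows by monotonicity in $\beta$. By \eqref{eq:Lambda}, we can compare with levels $\beta'_N\le\beta_N$ whose limit $\Lambda'>0$ is arbitrarily small.

For (ii), by passing to subsequences we may treat two ranges separately. If $\Lambda_N\le N^{0.66}$, use \eqref{eq:walk} and $W_n/n\to1/2$; the crossing occurs inside the window. If $\Lambda_N>N^{0.66}$, use Lemma~\ref{lem:coarse} and $T_1=2N+O_\PP(\sqrt N)$.
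\end{proof}

\begin{corollary}\label{cor:depth}
For the same returns, the depth \eqref{eq:depth} satisfies
\[
8\pi N\alpha_c^3\,e^{-1/(4\pi\alpha_c^2)}\longrightarrow R\quad\text{in law}.
\]
In particular $\alpha_c\sqrt{4\pi\log N}\to1$ in probability.
\end{corollary}

\begin{proof}
The left side is increasing in $\alpha_c$. Given $\Lambda>0$, let $\alpha_N$ be the value at which it equals $\Lambda$. By \eqref{eq:Lambda} and Theorem~\ref{thm:delay},
$\PP(\alpha_c\ge\alpha_N)=\PP(T_{1-\alpha_N}=T_1)\to\PP(R\ge\Lambda)$.
\end{proof}

Although $\alpha_c$ is defined through a largest entry, its fluctuations are not of Gumbel type. In the critical window, the number of days contributing to \eqref{eq:gap} is of order $\log N$, and their total concentrates. The randomness that survives is the overshoot on the day of absorption.

\subsection*{Other coherent risk measures}

To treat other envelopes, we describe all the state-price vectors that exist just after absorption. The relative error has to be small for every $k$, including $k=1$.

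\begin{proposition}\label{prop:lorenz}
Let the returns be as in Theorem~\ref{thm:delay}, fix $n\ge0$, and let $T=T_1+n$. Uniformly over all state-price vectors $p$ on day $T$,
\begin{equation}\label{eq:sup}
\max_{\tau\le T}\big|mTp_\tau-(Y_\tau)_+\big|=O_\PP(1)
\end{equation}
and
\begin{equation}\label{eq:lorenz}
\max_{1\le k\le T}\Big|\frac{L_p(k)}{\psi_*(k/T)}-1\Big|=o_\PP(1).
\end{equation}
\end{proposition}

\begin{proof}
By Steps 1 and 2 above, $S_T=O_\PP(1)$. Take $\gamma=\gamma_+$, and suppose first that $\max_\sigma p_\sigma\le\gamma_+/(2T)$. Fix $\tau$ and let $I=[T]\setminus\{\tau\}$. The vector $(p_\sigma/(1-p_\tau))_{\sigma\in I}$ belongs to the ES envelope on $I$. Since $p$ is a state-price vector, for every $w$ we get
\[
F_I(w)\ge-t\,w\cdot x_\tau,\qquad t=\frac{(T-1)p_\tau}{1-p_\tau}=Tp_\tau+o(1).
\]
So $Q(t)\ge0$. By \eqref{eq:resp} and \eqref{eq:step}, uniformly in $\tau$ and $p$,
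\[
0\le S_T-(Y_\tau)_+^2+2mtY_\tau-(mt)^2+o(1)\le S_T-\big(mt-(Y_\tau)_+\big)^2+o(1).
\]
This proves \eqref{eq:sup} for the vectors that obey the cap $\gamma_+/(2T)$.

Such vectors exist by \eqref{eq:sign}. Since $\max_\tau Y_\tau=O_\PP(\sqrt{\log N})$, with probability tending to one none of them attains the cap. The state-price vectors form a convex set, so none of them exceeds it either. Thus \eqref{eq:sup} holds for all of them.

Next let $Y_{(1)}\ge Y_{(2)}\ge\cdots$ be the ordered fields of the first $T$ days, and put $\zeta(u)=\Phi^{-1}(1-u)$. We claim that
\begin{equation}\label{eq:order}
\max_{k\le T/10}|Y_{(k)}-\zeta(k/T)|=O_\PP(1).
\end{equation}
Let $M_\pm(z)=\#\{\tau\le T_\pm:Y_\tau>z\}$. For integers $z\ge0$, Markov's inequality gives
\[
\PP\big(M_+(z+K)>T_-\bar\Phi(z)\big)\le2e^{-Kz-K^2/2},
\]
and the sum over $z$ is small when $K$ is large. In the other direction, consider the $O(\sqrt{\log N})$ integers $z\ge1$ with $T_+\bar\Phi(z)\ge1$. The ratio $\bar\Phi(z-1)/\bar\Phi(z)$ is at least 3 and tends to infinity with $z$. By \eqref{eq:var} and Chebyshev's inequality,
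\[
\PP\big(M_-(z-1)<T_+\bar\Phi(z)\big)\le\frac{C}{N\bar\Phi(z-1)}+C\omega ,
\]
and the sum over these $z$ tends to zero. Outside the exceptional events, put $z=\lfloor\zeta(k/T)\rfloor\ge1$. Then $M_-(z-1)\ge k>M_+(z+1+K)$, which proves \eqref{eq:order}.

For $u\le1/10$ we have $m\psi_*(u)/u=\E[Z\mid Z>\zeta(u)]=\zeta(u)+O(1)$. At $u=k/T$, the average of $\zeta(j/T)$ over $j\le k$ lies between $\zeta(u)$ and $m\psi_*(u)/u$. So \eqref{eq:sup} and \eqref{eq:order} give, uniformly in $k\le T/10$,
\[
\frac{L_p(k)}{\psi_*(k/T)}=1+\frac{O_\PP(1)}{\zeta(k/T)} .
\]
For $k\le u_0T$ the error is small when $u_0$ is small. For $k>u_0T$, apply Lemma~\ref{lem:rigid}(d).
\end{proof}

Let $\psi$ be concave and nondecreasing on $[0,1]$, with $\psi(0)=0$ and $\psi(1)=1$. The spectral risk measure~\cite{Acerbi} with distortion $\psi$ is
\[
\rho^\psi(y)=\sum_{k=1}^T\Big[\psi\Big(\frac kT\Big)-\psi\Big(\frac{k-1}T\Big)\Big]y_{(k)},\qquad y_{(1)}\ge\dots\ge y_{(T)} .
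\]

\begin{theorem}\label{thm:coherent}
Let the returns be as in Theorem~\ref{thm:delay}. For each $T$, let $\rho_T$ be a permutation-invariant coherent risk measure on $\R^T$, which may depend on $N$. Let $T_\rho$ be the first feasible day. Fix $\eta\in(0,1)$, and put
\[
\psi_+=\min\big(1,(1+\eta)\psi_*\big),\qquad \psi_-(u)=(1-\eta)\psi_*(u)+\eta u .
\]
\begin{itemize}
\item[(i)] If $\rho_T\ge\rho^{\psi_+}$ for all $T\in[N,3N]$, then $\PP(T_\rho=T_1)\to1$.
\item[(ii)] If for each $T\in[N,3N]$ there is a $y$ with $\rho_T(y)<\rho^{\psi_-}(y)$, then $T_\rho-T_1\to\infty$ in probability.
\end{itemize}
\end{theorem}

\begin{proof}
By Rado's theorem~\cite{Rado}, the convex hull of the permutations of a probability vector $p$ consists of the probability vectors $p'$ with $L_{p'}\le L_p$. In particular, the envelope of $\rho^\psi$ is $\{p:L_p(k)\le\psi(k/T)\text{ for all }k\}$.

In case (i), \eqref{eq:lorenz} places every state-price vector of day $T_1$ in the envelope of $\rho^{\psi_+}$, with probability tending to one. That envelope is contained in the envelope of $\rho_{T_1}$.

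In case (ii), fix $n$ and let $T=T_1+n$. With probability tending to one, every state-price vector satisfies $L_p(k)\ge\psi_-(k/T)$ for all $k$, for the following reasons. On $[0,1/2]$ we have $\psi_*(u)\ge2u$, hence $\psi_-\le(1-\eta/2)\psi_*$, and \eqref{eq:lorenz} applies. For $k>T/2$, the mean of the $T-k$ smallest entries is at most the mean of the $\lceil T/2\rceil$ smallest, which is $o_\PP(1/T)$. So $1-L_p(k)\le\eta(1-k/T)=1-\psi_-(k/T)$.

If the envelope of $\rho_T$ contained such a vector, it would contain the envelope of $\rho^{\psi_-}$, by convexity and permutation invariance. This contradicts the hypothesis. Hence each of the days $T_1,\dots,T_1+n$ is infeasible with probability tending to one.
\end{proof}

The Cauchy--Schwarz inequality in \eqref{eq:psi} gives $\psi_*(u)\le\sqrt{\pi u}$. Part (i) therefore applies to the distortion $\min(1,2\sqrt u)$ mentioned in the Introduction.

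\subsection*{Student returns}

Multiplying each day's returns by a positive factor does not change $T_1$, but it does change the depth.

\begin{corollary}\label{cor:student}
Let the returns be i.i.d.\ centred multivariate Student, with a nonsingular scale matrix and a fixed number $\nu>0$ of degrees of freedom. Then
\[
\alpha_c\log N\longrightarrow\frac{\Gamma((\nu+1)/2)}{\sqrt\pi\,\Gamma(\nu/2)}\quad\text{in probability}.
\]
\end{corollary}

\begin{proof}
The loss vectors are $\sqrt\nu\,x_\tau/\chi_\tau$, where the $\chi_\tau$ are independent chi variables with $\nu$ degrees of freedom, independent of the $x_\tau$. Their state-price vectors are proportional to $(p_\tau\chi_\tau)_\tau$, with $p$ a state-price vector of the Gaussian data. So, with $T=T_1$,
\[
\alpha_c=\max_p\frac{m\sum_\tau p_\tau\chi_\tau}{\max_\tau mTp_\tau\chi_\tau}.
\]
The vectors $p$ form a convex set on which $T|p|^2=\pi+o(1)$. By the parallelogram law its diameter is $o(T^{-1/2})$. Chebyshev's inequality for one $p$, conditionally on the $x_\tau$, and the Cauchy--Schwarz inequality for the others give $\sum_\tau p_\tau\chi_\tau=\E\chi_1+o_\PP(1)$ uniformly.

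By \eqref{eq:sup}, the denominator is $\max_\tau(Y_\tau)_+\chi_\tau+O_\PP(\sqrt{\log N})$. This is at most $(1+o_\PP(1))\log N$, by a union bound for $(Y_\tau^2+\chi_\tau^2)/2$. Conversely, by \eqref{eq:order} the $\lfloor\sqrt N\rfloor$ largest fields are at least $(1-o_\PP(1))\sqrt{\log N}$. By independence, so is the largest $\chi_\tau$ on those days. Hence $\alpha_c\log N\to m\,\E\chi_1$, which is the stated constant.
\end{proof}

\section{Conclusions}\label{sec:concl}

The flatness of the phase boundary found in~\cite{CKM} says that ES at a high confidence level and maximal loss have nearly the same critical ratio. For large portfolios with centred Gaussian returns we have shown more: when $\Lambda_N\to0$, the two problems are feasible on exactly the same days, with probability tending to one. To give a sense of scale, the right side of \eqref{eq:Lambda} is below $10^{-2}$ for $\beta=0.9$ and $N=1000$, and is about $2\times10^{-59}N$ for $\beta=0.975$. These figures are only indicative, since our theorems are asymptotic and our error exponents are small.

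The reason is that the first state-price vectors to appear are already spread out. Up to a bounded error, their rescaled entries are the positive parts of Gaussian variables. A coherent risk measure is feasible on the first possible day exactly when its envelope contains one of them. ES at a fixed level rejects them because it caps each entry at a fixed multiple of the mean, while a spectral measure with an unbounded spectrum can accept them.

We have assumed independent days, zero mean returns and no limit on short positions. Rotation invariance is essential in Proposition~\ref{prop:resp}, and Corollary~\ref{cor:student} shows that the threshold depends on the distribution. We do not know whether Theorem~\ref{thm:delay} holds for independent non-Gaussian entries with light tails.

\appendix
\section{The macroscopic estimates}

\subsection*{The phase boundary}

Let $0<\alpha\le1-\beta_0$. Constants may depend on $\beta_0$ only. The second equation in \eqref{eq:ab} defines $b=\Psi(a)/\alpha-a>0$. With this choice, $\Psi(a-b)-\alpha a$ is positive at $a=0$. Since $u\le\Psi(u)\le u_++m$, it is at most $((2-1/\alpha)_+-\alpha)a+m$, which tends to $-\infty$. So a solution exists. Fix one and put
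\[
\lambda(z)=\min((z+a)_+,b),\qquad y(z)=z-\lambda(z),\qquad r=1/t^* .
\]
Since $\lambda(z)y(z)=-a\lambda(z)+b(z+a-b)_+$, equations \eqref{eq:ab} and Gaussian integration by parts give
\[
\mu:=\E\lambda(Z)=\alpha b,\qquad \E\lambda(Z)y(Z)=0,\qquad \E\lambda(Z)^2=\E Z\lambda(Z)=r .
\]
Thus $\mu^2\le r\le1$. From $a\le\Psi(a)=\alpha a+\mu$ we get $a\le1/\beta_0$ and $\mu\ge\beta_0m$. Also
\[
\tfrac12-r\ge\E(Z_+-\lambda(Z))^2\ge V(b)\ge V(1/\alpha).
\]
So $t^*>2$, and $t^*\to2$ forces $\alpha\to0$.

As $\alpha\to0$ we have $b\ge c/\alpha$, and hence $a=\Psi(a-b)/\alpha\le e^{-c/\alpha^2}$. Put $B=m/\alpha$ and $z=b-a=B+O(a/\alpha)$. Using $ma=B\Psi(-z)$ and $V(z)=\bar\Phi(z)-z\Psi(-z)$, we find
\[
\tfrac12-r=\bar\Phi(z)-B\Psi(-z)+O(a^3)=V(z)+O(a^2).
\]
Since $V(z)\sim V(B)\sim2\varphi(B)/B^3$ and $a=O(B^2V(B))$, this proves \eqref{eq:Lambda}.

\subsection*{Gordon's inequality}

Let $G$ be a $k\times n$ standard Gaussian matrix, let $g\in\R^n$ and $h\in\R^k$ be independent standard Gaussian vectors, and let $\mathcal K\subset\R^n\times\R^k$ be closed. Gordon's min--max inequality~\cite{Gordon,TOH}, applied to $\min_{(w,y)}\max_{|u|=1}u\cdot(Gw-y)$ over compact parts of $\mathcal K$, gives
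\[
\PP\big(\exists(w,y)\in\mathcal K:\ Gw=y\big)\le2\,\PP\big(\exists(w,y)\in\mathcal K:\ \big||w|h-y\big|\le g\cdot w\big).
\]
We use it for $X$ and for $X^\top$. With $h\in\R^T$ and $g\in\R^d$, for a closed set $\mathcal A\subset\R^T$ and a closed set $\mathcal U$ of unit vectors in $\R^T$,
\begin{align}
\PP(Xw\in\mathcal A\text{ for some unit }w)&\le2\,\PP\big(\mathrm{dist}(h,\mathcal A)\le|g|\big),\label{eq:G1}\\
\PP(X^\top u=0\text{ for some }u\in\mathcal U)&\le2\,\PP\big(\max_{u\in\mathcal U}u\cdot h\ge|g|\big).\label{eq:G2}
\end{align}

Let $T\ge d$ and $\kappa=T^{-2/5}$. Call $g$ \emph{typical} if $||g|^2-d|\le\kappa T$. Call $h$ \emph{typical} if $\max_\tau|h_\tau|\le\log T$ and its empirical distribution function is uniformly within $T^{-0.45}$ of $\Phi$. By chi-square concentration and the Dvoretzky--Kiefer--Wolfowitz inequality, both are typical with probability $1-O(T^{-A})$ for every $A$.

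Consider a function that is a difference of two monotone functions, each bounded by $C(1+z^2)$. Integration by parts shows that its empirical mean over a typical $h$ is within $\kappa$ of its Gaussian mean. This covers all the averages used below, uniformly in $\alpha$, because
\[
\alpha^{-1}(z+a-b)_+=\frac b\mu(z+a-b)_+\le\frac{(z+a)^2}{4\mu}.
\]

For typical $h$, define $\lambda^*=\lambda(h)$ and $y^*=y(h)$ coordinatewise. Taking $v=-a$ in \eqref{eq:RU} gives $\ES_\alpha(y^*)\le\kappa$. We also claim that if $|h-y|^2\le2T$ and $\ES_\alpha(y)\le\ell$ with $\ell\ge0$, then
\begin{equation}\label{eq:pyth}
|h-y|^2\ge rT+|y-y^*|^2-C(\kappa+\ell)T .
\end{equation}
Indeed,
\[
|h-y|^2=|\lambda^*|^2+|y-y^*|^2+2\lambda^*\cdot y^*-2\lambda^*\cdot y,
\]
where $|\lambda^*|^2=rT+O(\kappa T)$ and $\lambda^*\cdot y^*=O(\kappa T)$. The largest entry of $\lambda'=\lambda^*+\frac{\kappa}{1-\alpha}\mathbf 1$ is at most $1/\alpha$ times its mean entry. So $\lambda'$ is a positive multiple of a vector in the ES envelope, and $\lambda'\cdot y\le C\ell T$. Finally $|\mathbf 1\cdot y|\le CT$, which proves \eqref{eq:pyth}.

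\subsection*{Proof of Lemma~\ref{lem:coarse}}

If $T\ge t^*N+N^{0.65}$, then $rT-d$ exceeds any fixed multiple of $\kappa T$. For $\mathcal A=\{\ES_\alpha\le0\}$ and typical $h,g$, \eqref{eq:pyth} gives $\mathrm{dist}(h,\mathcal A)>|g|$. Apply \eqref{eq:G1} and sum over $T$.

If $d\le T\le t^*N-N^{0.65}$, let $\mathcal U$ consist of the vectors $u=p/|p|$ with $p$ in the ES envelope. Since $|p|\ge T^{-1/2}$, for typical $h,g$ we have
\[
u\cdot h\le|\lambda^*|+\ES_\alpha(y^*)/|p|\le\sqrt{rT}+C\kappa\sqrt T<|g| .
\]
Apply \eqref{eq:G2}. For $T<d$ the $x_\tau$ are almost surely linearly independent, so there is no state-price vector. \qed

\subsection*{Proof of Lemma~\ref{lem:rigid}}

Here $T=2N+O(N^{2/3})$. For typical $h,g$ we have $|h_+|-|g|=O(N^{1/6})$, and w.o.p.\ $|\bar x_I|\le1$.

(a) Put $\ell=N^{-0.31}$. Let $\mathcal U$ consist of the unit vectors $u=s(p+\ell\mathbf 1/T)$, with $s>0$ and $p$ a probability vector. For typical $h$,
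\[
u\cdot h\le2s\log T\qquad\text{and}\qquad u\cdot h\le|h_+|-s\ell m/2 .
\]
So $u\cdot h\ge|g|$ would force $|h_+|-|g|\ge c\ell\sqrt N/\log N$, which is false. By \eqref{eq:G2}, w.o.p.\ the origin is outside the convex hull of the points $x_\tau+\ell\bar x_I$. Some unit $w$ then has $\max_\tau w\cdot x_\tau\le\ell$, and $E_I^\gamma\le T\ell\le N^{0.7}$.

(b) Take $\alpha=1/\gamma_-$. Then $rT-d=O(N^{2/3})$ and $a\le N^{-1/3}$. From $|y(z)+z_-|\le a+(z+a-b)_+$ we get, for typical $h$,
\[
|y^*+h_-|^2\le2a^2T+2(a+\kappa)T\log T\le N^{3/4}.
\]
Let $\mathcal A$ be the closed set of vectors $y$ such that $\ES_\alpha(y)\le6N^{-1/4}$ and $|y+h'_-|^2\ge KN^{3/4}$ for every typical $h'$. For a large constant $K$, \eqref{eq:pyth} gives $\mathrm{dist}(h,\mathcal A)>|g|$ for typical $h,g$. By \eqref{eq:G1}, w.o.p.\ every unit $w$ with $F_I^{\gamma_-}(w)\le6N^{3/4}$ satisfies $|Xw+h'_-|^2\le KN^{3/4}$ for some typical $h'$.

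For such $w$ it follows that
\begin{equation}\label{eq:mean}
w\cdot\bar x_I=-m+O(N^{-1/8}).
\end{equation}
Moreover, at most $KN^{3/4}/\eps^2\le N^{0.9}$ coordinates of $Xw+h'_-$ have modulus at least $\eps$. So at most $N^{0.9}$ losses exceed $\eps$, and at least $T/3$ exceed $-\eps$. The right derivative of $F_I^\gamma(w,\cdot)$ is $T-\gamma\,\#\{\tau:w\cdot x_\tau>v\}$. The slope bounds follow from $\gamma_-\to\infty$ and $\gamma_+=\log N$.

(c) Let $w,w'\in\cN_I$. By \eqref{eq:mean}, $|w+w'|\ge m$. By sublinearity, the unit vector $(w+w')/|w+w'|$ has cost $F_I^{\gamma_-}\le2N^{3/4}/m\le6N^{3/4}$, so it also satisfies \eqref{eq:mean}. Comparing the three instances of \eqref{eq:mean} gives $|w+w'|=2+O(N^{-1/8})$. Hence $|w-w'|^2=4-|w+w'|^2=O(N^{-1/8})$, which is below $\eps^2$.

(d) A nonnegative unit vector $u$ satisfies
\[
u\cdot h\le u\cdot h_+=|h_+|\Big(1-\tfrac12\big|u-h_+/|h_+|\big|^2\Big).
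\]
Apply \eqref{eq:G2} to the nonnegative unit vectors at distance at least $KN^{-1/6}$ from every $h'_+/|h'_+|$ with $h'$ typical, for a large constant $K$. W.o.p., each state-price vector $p$ has $p/|p|$ within $KN^{-1/6}$ of such a point. Summing coordinates gives $|h'_+|/|p|=mT(1+O(N^{-1/6}))$, and therefore $|mTp-h'_+|=O(N^{1/3})=o(\sqrt T)$. Both assertions now follow from the typicality of $h'$, since $\E Z_+^2/m^2=\pi$ and $m\psi_*$ is the integrated upper quantile function of $Z_+$. \qed

\begin{thebibliography}{99}\small
\bibitem{KPN} I. Kondor, S. Pafka and G. Nagy, Noise sensitivity of portfolio selection under various risk measures, J. Banking Finance 31, 1545 (2007).
\bibitem{Artzner} P. Artzner, F. Delbaen, J.-M. Eber and D. Heath, Coherent measures of risk, Math. Finance 9, 203 (1999).
\bibitem{KVH} I. Kondor and I. Varga-Haszonits, Feasibility of portfolio optimization under coherent risk measures, arXiv:0803.2283.
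\bibitem{Wendel} J. G. Wendel, A problem in geometric probability, Math. Scand. 11, 109 (1962).
\bibitem{PKE} A. Pr\"user, I. Kondor and A. Engel, Aspects of a phase transition in high-dimensional random geometry, arXiv:2105.04395.
\bibitem{CKM} S. Ciliberti, I. Kondor and M. M\'ezard, On the feasibility of portfolio optimization under expected shortfall, arXiv:physics/0606015.
\bibitem{CKP} F. Caccioli, I. Kondor and G. Papp, Portfolio optimization under expected shortfall: contour maps of estimation error, arXiv:1510.04943.
\bibitem{ALMT} D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, Living on the edge: phase transitions in convex programs with random data, arXiv:1303.6672.
\bibitem{GNP} L. Goldstein, I. Nourdin and G. Peccati, Gaussian phase transitions and conic intrinsic volumes: Steining the Steiner formula, arXiv:1411.6265.
\bibitem{HLO} S. Hayakawa, T. Lyons and H. Oberhauser, Estimating the probability that a given vector is in the convex hull of a random sample, arXiv:2101.04250.
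\bibitem{Kabluchko} Z. Kabluchko, Brownian convex hulls in arbitrary dimension: absorption and intersection probabilities, arXiv:2611.00381.
\bibitem{Mezard} M. M\'ezard, The space of interactions in neural networks: Gardner's computation with the cavity method, J. Phys. A 22, 2181 (1989).
\bibitem{Opper} M. Opper, Learning times of neural networks: exact solution for a perceptron algorithm, Phys. Rev. A 38, 3824 (1988).
\bibitem{ElKaroui} N. El Karoui, On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators, Probab. Theory Relat. Fields 170, 95 (2018).
\bibitem{GCC} I. Gibbs, J. J. Cherian and E. J. Cand\`es, Correcting the coverage bias of quantile regression, arXiv:2511.00820.
\bibitem{Bellec} P. C. Bellec, Simultaneous analysis of approximate leave-one-out cross-validation and mean-field inference II: general convex penalties, arXiv:2611.21877.
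\bibitem{ZLTL} T. Zhang, C. Louart, M. Tiomoko and Z. Liao, An asymptotic one-sample surrogate for non-Gaussian ERM with general convex regularization, arXiv:2611.27754.
\bibitem{Gordon} Y. Gordon, Some inequalities for Gaussian processes and applications, Israel J. Math. 50, 265 (1985); On Milman's inequality and random subspaces which escape through a mesh in $\R^n$, Lecture Notes in Math. 1317, 84 (1988).
\bibitem{Stojnic} M. Stojnic, A framework to characterize performance of LASSO algorithms, arXiv:1303.7291.
\bibitem{TOH} C. Thrampoulidis, S. Oymak and B. Hassibi, The Gaussian min-max theorem in the presence of convexity, arXiv:1408.4837.
\bibitem{Pisier} G. Pisier, Probabilistic methods in the geometry of Banach spaces, Lecture Notes in Math. 1206, 167 (1986).
\bibitem{RU} R. T. Rockafellar and S. Uryasev, Optimization of conditional value-at-risk, J. Risk 2, 21 (2000).
\bibitem{KM} G. Koshevoy and K. Mosler, Zonoid trimming for multivariate distributions, Ann. Statist. 25, 1998 (1997).
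\bibitem{Feller} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. (Wiley, 1971).
\bibitem{Acerbi} C. Acerbi, Spectral measures of risk: a coherent representation of subjective risk aversion, J. Banking Finance 26, 1505 (2002).
\bibitem{Rado} R. Rado, An inequality, J. London Math. Soc. 27, 1 (1952).
\end{thebibliography}

\end{document}
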